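# Optimal stopping of Brownian motion with everywhere broken drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study discounted optimal stopping of Brownian motion in $\mathbb R^d$ with drift $\nabla(U_0+\sigma M)$, where $U_0$ is locally Lipschitz, $\sigma>0$, and $M$ is a fractional Brownian field of index $H$. The value function is assumed locally bounded, and the results concern the region where the reward is $C^2$ without critical points. In almost every environment, simultaneously for all such rewards, the stopping set enters each open part of this region at a finite discount rate and has Hausdorff dimension $d-1+H$ there at all larger rates. As the rate $r$ tends to infinity, the largest distance from a point of a given ball to the stopping set is $r^{-1/(1-H)+o(1)}$. For a fixed reward, the family of stopping sets has a scaling limit which, up to rotation, depends only on $d$ and $H$. For white noise drift on the line we identify this limit. We also show that the representing measure of the value function is then an explicit weight times an exact Hausdorff measure on the stopping set.

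## 1 Introduction

**1.1 Motivation.** Mordecki and Salminen [14] ask how a stopping set can be disconnected by the process rather than by the reward, and how its shape changes with the discount rate. For the reward $(1+x)^+$ they show that one sufficiently large jump in the drift produces a *bubble*, that is, a bounded component of the continuation set. The bubble lives for a bounded range of rates. At a skew point, in contrast, a bubble can persist at all large rates [1].

In both examples the bubble is attached to a single exceptional point. Here the drift is broken at every point and on every scale, as happens when an arbitrarily small white noise is added to the drift of [14]. The usual guide to the stopping set, the sign of $(r-L)g$, is then unavailable, because $Lg$ is only a distribution.

**1.2 Diffusions and the optimal stopping problem.** Fix $d\ge1$ and $0<H<1$. The *environment* $M$ is the continuous centred Gaussian field on $\mathbb R^d$ with $M(0)=0$ and $\mathbf E(M(x)-M(y))^2=|x-y|^{2H}$. Its law is $\mathbf P$. For $\sigma>0$ and a locally Lipschitz function $U_0$, put
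$$
U=U_0+\sigma M,\qquad k=e^{2U},\qquad L=\frac1{2k}\operatorname{div}(k\nabla\,\cdot\,).
$$
Given $M$, let $X$ be the minimal diffusion with generator $L$. Formally, $X$ is Brownian motion with drift $\nabla U$. For $d=1$ its scale density is $1/k$ and its speed measure is $2k\,dx$. For $H=1/2$ and $U_0=0$ it is the diffusion of Brox [5] and Tanaka [20].

The environment is known to the decision maker. For a continuous reward $g\ge0$ and $r>0$, let
$$
V_r(x)=\sup_\tau \mathbb E_x\big[e^{-r\tau}g(X_\tau)\big],\qquad \mathbf S(r)=\{V_r=g\},\qquad \mathbf C(r)=\{V_r>g\},
$$
where nothing is paid at or after the lifetime of $X$. Set $r_*=\inf\{r>0: V_r\text{ is locally bounded}\}$. For bounded $g$ we have $r_*=0$.

We call $(\sigma,U_0,g,O)$ *admissible* if $r_*<\infty$ and $O$ is a nonempty open set on which $g$ is $C^2$ and $\nabla g\neq0$. Necessarily $g>0$ on $O$.

**1.3 References.** The value function of a linear diffusion is characterized in general by Salminen [17] and by Dayanik and Karatzas [9]. Green kernel methods in higher dimensions are developed in [7]. Besides [1, 14], singular coefficients are treated in [15], where the volatility jumps, and in [22], where the drift is a measure. Free boundary regularity with Hölder coefficients is studied in [2], under hypotheses that correspond to $Lg$ being a function.

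The closest results mathematically concern the inviscid Burgers equation. The contact set of integrated fractional Brownian motion plus a parabola with its convex minorant has dimension $H$. This is due to Sinai [19] for $H=1/2$, and to Handa [11] (lower bound) and Molchan [13] (upper bound) in general. Bertoin [3, 4] found the law of this set and its dynamics in the Brownian case.

We borrow Handa's use of Hölder continuity, Molchan's combination of averaging with a Cameron–Martin shift, and Bertoin's path decomposition. In our problem the noise enters nonlinearly through the operator, convex minorants are unavailable for $d\ge2$, and the exceptional null set must not depend on the reward.

**1.4 Present study.** For admissible data we describe $\mathbf S(r)\cap O$ as $r$ increases from $r_*$ to $\infty$.

- It is empty below a finite critical rate and has dimension $d-1+H$ above it. If $O$ is connected, each further increase of $r$ creates stopping points in every component of the continuation set in $O$ (Theorem 1).
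- On a closed ball in $O$, the largest distance to $\mathbf S(r)$ is $r^{-1/(1-H)+o(1)}$, and the largest gain from waiting is $r^{-(1+H)/(1-H)+o(1)}$ (Theorem 2).
- The rescaled family of stopping sets converges in law to a universal limit (Theorem 3). For white noise drift on the line, the length of the bubble around a given point has a $\chi^2$ limit law.
- In the same one-dimensional case, the representing measure of $V_r$ on $O$ is $2\sigma k|g'|$ times an exact Hausdorff measure on $\mathbf S(r)$ (Theorem 4).

Theorems 1, 2 and 4 hold outside a single null set of environments, so the reward and the rate may even be chosen after seeing $M$.

Section 2 contains deterministic estimates. Section 3 treats the environment and a linearized problem. The theorems are stated and proved in Section 4.

## 2 Preliminary results

We write $B_t(x)$ for an open ball and $B_t=B_t(0)$. Let $\Gamma$ be the radial fundamental solution, $\Delta\Gamma=\delta_0$. Fix a smooth radial probability density $j$ supported in $B_1$, and put $j_t=t^{-d}j(\cdot/t)$. Differential relations are understood in the sense of distributions. Positive constants $c,C$ may change from line to line.

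As $r$ increases, $V_r$ decreases and $\mathbf S(r)$ increases. For $r>r_*$, the function $V_r$ is the smallest $r$-excessive majorant of $g$ [18]. By classical potential theory [8, 12], it is continuous and belongs to the Sobolev space $W^{1,2}_{\rm loc}$, and
$$
\nu_r:=2rkV_r-\operatorname{div}(k\nabla V_r)\tag{1}
$$
is a nonnegative Radon measure carried by $\mathbf S(r)$. We call $\nu_r$ the *representing measure*. Likewise, the least superharmonic majorant of a continuous function bounded from above is continuous, and is harmonic off the contact set.

We use the following results of [10]: the bound for the Dirichlet problem (Theorem 8.16), the local maximum principle (8.17), the weak Harnack inequality (8.18), and the interior $C^{1,\alpha}$ estimate (8.32). By the last one, if $k\in C^\alpha$ and $-\operatorname{div}(k\nabla v)=\operatorname{div}F+f$ in $B_t(y)$ with $t\le1$, then
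$$
|\nabla v(y)|\le C\big(t^{-1}\|v\|_\infty+t^\alpha[F]_\alpha+t\|f\|_\infty\big),\tag{2}
$$
with norms taken over that ball.

In the next two propositions, the data are admissible and $k$ is locally $\alpha$-Hölder for some $0<\alpha<1$. We fix a compact $K\subset O$ and $r_1>r_*$. Constants do not depend on $r\ge r_1$. Put
$$
u_r=V_r-g,\qquad \omega(t)=t^\alpha+rt .
$$
The first proposition is a quantitative smooth fit principle. Its proof is the usual Harnack argument for obstacle problems, cf. [6].

**Proposition 1.** *We have $u_r\in C^1(O)$. There is $t_0>0$ such that, for $x\in\mathbf S(r)\cap K$ and $t\le t_0$,*
$$
\sup_{B_t(x)}u_r\le Ct\,\omega(t),\qquad \sup_{B_t(x)}|\nabla u_r|\le C\omega(t),\qquad \nu_r(B_t(x))\le Ct^{d-1}\omega(t).
$$

*Proof.* With $F=k\nabla g-(k\nabla g)(x)$, equation (1) reads
$$
-\operatorname{div}(k\nabla u_r)=\nu_r+\operatorname{div}F-2rkV_r.\tag{3}
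$$
Let $w$ solve this equation without the term $\nu_r$ in $B_{4t}(x)$, with zero boundary values. Then $|w|\le A:=Ct\omega(t)$.

Put $s=u_r-w$. The function $s+A$ is a nonnegative supersolution whose value at $x$ is at most $2A$. By the weak Harnack inequality, its $L^p$ average over $B_{2t}(x)$ is at most $CA$ for some $p>1$. Since $\{s>A\}\subset\mathbf C(r)$, the function $(s-A)^+$ is a subsolution. The local maximum principle gives the first bound.

Thus $u_r$ has zero gradient on $\mathbf S(r)\cap O$. Let $y\in B_t(x)$ have distance $t'>0$ from $\mathbf S(r)$. The first bound, applied on a slightly larger compact set, and (2) on $B_{t'}(y)$ give $|\nabla u_r(y)|\le C\omega(t')$. This proves the second bound and the continuity of $\nabla u_r$. The third bound follows by testing (3) with a cutoff function at scale $t$. ∎

**Proposition 2.** *For all large $r$ and all $x\in K$,*
$$
u_r(x)\le Cr^{-(1+\alpha)/(1-\alpha)},\qquad \operatorname{dist}(x,\mathbf S(r))\le Cr^{-1/(1-\alpha)},\qquad |\nabla u_r(x)|\le Cr^{-\alpha/(1-\alpha)}.
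$$

*Proof.* In a small ball of radius $t$, solve $Lh_i=0$ with boundary values $y_i$. By the Dirichlet bound and (2), the map $h=(h_1,\dots,h_d)$ satisfies $|Dh-I|\le Ct^\alpha$ on the concentric ball of half the radius. So $K$ is covered by finitely many balls $B$ such that $\overline{2B}\subset O$ carries a $C^{1,\alpha}$ map $h$ with $Lh=0$ and $|Dh-I|\le1/2$.

For $x\in B$ define on $2B$
$$
\ell(y)=g(x)+p\cdot(h(y)-h(x)),\qquad P(y)=c_0|h(y)-h(x)|^2,
$$
where $p$ is chosen so that $\nabla\ell(x)=\nabla g(x)$. Then $L\ell=0$, $|g-\ell|\le C|y-x|^{1+\alpha}$ and $P\ge c_0|y-x|^2/4$. For small $c_0$ we also have $LP=c_0\sum_i|\nabla h_i|^2\le g$.

Put $s=r^{-1/(1-\alpha)}$. By Young's inequality, $W=\ell+rP+C_1s^{1+\alpha}$ dominates $g$ for a suitable $C_1$. Moreover $LW\le rg\le rW$, and for large $r$ we have $W\ge V_{r_1}\ge V_r$ on $\partial(2B)$. On $\{V_r>W\}$ we have $LV_r=rV_r$, so this set is empty by the maximum principle. Evaluating at $x$ gives the first bound, which likewise holds on a neighbourhood of $K$.

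If $B_{As}(x)\subset\mathbf C(r)$, then $V_r-\ell-rP$ is $L$-subharmonic in this ball and nonnegative at $x$. Its maximum over the boundary is therefore nonnegative, which gives $c_0A^2/4\le C+CA^{1+\alpha}$. This fails for a large fixed $A$, proving the second bound. The third follows from Proposition 1. ∎

The next result removes error terms in divergence form.

**Proposition 3.** *Let $0<\gamma<1$, $\varepsilon>0$ and $\rho(y)=(\varepsilon^2+|y|^2)^{1/2}$. If $E$ is a Borel vector field on $\mathbb R^d$ with $|E|\le\rho^\gamma$, then there is a continuous $w$ with $\Delta w=\operatorname{div}E$ and $|w|\le C(d,\gamma)\rho^{1+\gamma}$.*

*Proof.* By scaling, take $\varepsilon=1$. Put
$$
w(y)=\int\Big[\nabla\Gamma(y-z)-\mathbf 1_{\{|z|>1\}}\big(\nabla\Gamma(-z)+D^2\Gamma(-z)y\big)\Big]\cdot E(z)\,dz .
$$
The subtracted terms are affine in $y$. On $\{|z|\le2\rho(y)\}$, each of the three terms contributes at most $C\rho(y)^{1+\gamma}$. On the complement, Taylor's formula bounds the integrand by $C|y|^2|z|^{\gamma-d-1}$, whose integral obeys the same bound. ∎

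## 3 Brownian motion with everywhere broken drift

We recall some standard properties of $M$. Almost surely, it is locally $\alpha$-Hölder for all $\alpha<H$, and it is $O(|y|^\gamma)$ at infinity for all $\gamma>H$. Its law is invariant under orthogonal maps, and
$$
M_{z,R}:=R^{-H}\big(M(z+R\,\cdot)-M(z)\big)
$$
has the same law as $M$.

For $h\in C_c^\infty(\mathbb R^d)$, the function $h-h(0)$ belongs to the Cameron–Martin space, with $\|h\|^2=c\int|\xi|^{2H+d}|\hat h(\xi)|^2d\xi$. This norm is invariant under translations and under $h\mapsto t^Hh(\cdot/t)$. The Cameron–Martin formula and Hölder's inequality give, for Borel sets $F$ and $0<\eta<1$,
$$
\mathbf P\big(M-h+h(0)\in F\big)\le e^{\|h\|^2/(2\eta)}\,\mathbf P(M\in F)^{1-\eta}.\tag{4}
$$

Next, let $\xi_t=t^{1-H}\nabla(M*j_t)$. Almost surely, for every closed cube $Q$ with rational corners and every continuous vector field $p$ on $Q$,
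$$
\int_Q(\xi_t\cdot p)^2\,dz\longrightarrow c_1\int_Q|p|^2\,dz\qquad(t=2^{-n}\to0),\tag{5}
$$
where $c_1>0$. Indeed, $\xi_t(z)$ has covariance matrix $c_1I$, and the covariances between $\xi_t(z)$ and $\xi_t(z')$ are $O((1+|z-z'|/t)^{2H-2})$. By Wick's formula, the entries of $\int_Q\xi_t\xi_t^{\mathsf T}$ have variances bounded by a positive power of $t$. The Borel–Cantelli lemma gives (5) for constant $p$. Approximation by step functions gives the general case.

We now bound the probability that a point nearly satisfies a linearized stopping condition. For a unit vector $e$ and $0<\eta<1/4$, let $\mathcal A_\varepsilon(e)$ be the set of $f\in C(\mathbb R^d)$ for which there is a continuous $v\ge0$ on $B_1$ with
$$
v\le\varepsilon^{1+H-\eta}\ \text{ on }B_\varepsilon,\qquad \Delta v+\partial_ef\le\varepsilon^\eta\rho^{H-1}\ \text{ in }B_1.\tag{6}
$$
Here $\rho$ is as in Proposition 3. The set $\mathcal A_\varepsilon(e)$ is the projection of a closed subset of a Polish space, so it is universally measurable. It is invariant under adding constants to $f$.

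**Proposition 4.** *For small $\varepsilon$ we have $\mathbf P(M\in\mathcal A_\varepsilon(e))\le C\varepsilon^{1-H-(3d+2)\eta}$, where $C=C(d,H,\eta)$.*

*Proof.* We show that a shift of bounded norm turns (6) into a lower bound on the local mass of a measure, and then we count mass.

*The measure.* For continuous $f$ put $N_f=\partial_e\Gamma*(f\mathbf 1_{B_1})$, so that $\Delta N_f=\partial_ef$ in $B_1$. Let $s_f$ be the least superharmonic majorant of $N_f$ in $B_{1/2}$, and let $\mu_f=-\Delta s_f$. We have $\sup|s_f-s_{f'}|\le C\sup_{B_1}|f-f'|$ and $s_0=0$. Hence $f\mapsto\mu_f$ is measurable, and
$$
\mu_f(B_{1/4})\le C\sup_{B_1}|f|.\tag{7}
$$

*The shift.* Take $\chi\in C_c^\infty$ equal to $1$ on $B_1$, and set
$$
h(y)=\frac2H\,\varepsilon^\eta\,(e\cdot y)\,\rho(y)^{H-1}\chi(y).
$$
Differentiation gives $\partial_eh\ge2\varepsilon^\eta\rho^{H-1}$ on $B_1$. A smooth dyadic partition of unity writes $h$ as a sum of $O(\log(1/\varepsilon))$ functions $\varepsilon^\eta t^H\phi(\cdot/t)$, with $\phi$ in a bounded subset of $C_c^\infty$. Thus $\|h\|\le C\varepsilon^\eta\log(1/\varepsilon)\le C$.

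*The local mass.* Let $z\in Z:=\varepsilon\mathbb Z^d\cap B_{1/8}$. Suppose that $f(z+\cdot)$ and $v$ satisfy (6), and put $\tilde f=f-h(\cdot-z)+h(-z)$. In $B_{1/2}$,
$$
\Delta\big(v(\cdot-z)+N_{\tilde f}\big)\le-\varepsilon^\eta\rho(\cdot-z)^{H-1}.
$$
So $v(\cdot-z)+N_{\tilde f}$ is a superharmonic majorant of $N_{\tilde f}$. Consequently $D=v(\cdot-z)+N_{\tilde f}-s_{\tilde f}$ satisfies
$$
0\le D\le v(\cdot-z),\qquad \mu_{\tilde f}\ge\Delta D+\varepsilon^\eta\rho(\cdot-z)^{H-1}.\tag{8}
$$

Let $t=\varepsilon^{1-3\eta}$ and $\zeta=\Gamma*(j_t-j_\varepsilon)$. This smooth function is nonnegative because $\Gamma$ is subharmonic, and it vanishes outside $B_t$ by the mean value property. From $|\nabla\zeta|\le C\varepsilon^{1-d}$ we get $\zeta\le Ct\varepsilon^{1-d}$. Also,
$$
\int\zeta=\frac1{2d}\int|y|^2\Delta\zeta=c(t^2-\varepsilon^2).
$$
Testing (8) with $\zeta(\cdot-z)$ yields, for small $\varepsilon$,
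$$
Ct\varepsilon^{1-d}\mu_{\tilde f}(B_t(z))\ge c\,\varepsilon^\eta t^{1+H}-\varepsilon^{1+H-\eta}\ge c\,\varepsilon^{1+H-2\eta}.
$$
In other words, $\tilde f$ belongs to
$$
F_z=\{f:\mu_f(B_t(z))\ge c\,\varepsilon^{d-1+H+\eta}\}.
$$

*Counting.* The balls $B_t(z)$, $z\in Z$, lie in $B_{1/4}$, and each point belongs to at most $C\varepsilon^{-3d\eta}$ of them. By (7) and Markov's inequality,
$$
\sum_{z\in Z}\mathbf P(M\in F_z)\le C\varepsilon^{-d+1-H-(3d+1)\eta}.
$$
Since $|Z|\ge c\varepsilon^{-d}$, some $z\in Z$ has $\mathbf P(M\in F_z)\le C\varepsilon^{1-H-(3d+1)\eta}$. For this $z$, stationarity of increments and (4) give
$$
\mathbf P(M\in\mathcal A_\varepsilon(e))=\mathbf P\big(M(z+\cdot)\in\mathcal A_\varepsilon(e)\big)\le C\,\mathbf P(M\in F_z)^{1-\eta}.
$$
The claim follows. ∎

We turn to the object that governs large discount rates. Fix a unit vector $e$. For $\lambda>0$, let $v^\lambda=v^\lambda[M]$ be the smallest continuous function on $\mathbb R^d$ with
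$$
v\ge0,\qquad \Delta v+\partial_eM\le\lambda .\tag{9}
$$
Define $v_R^\lambda$ in the same way on $B_R$. Put
$$
\Sigma(\lambda)=\{v^\lambda=0\},\qquad \nu^\lambda=\lambda-\partial_eM-\Delta v^\lambda .
$$

**Proposition 5.** *Almost surely these functions exist, and $v_R^{\lambda'}\to v^\lambda$ locally uniformly as $\lambda'\to\lambda$ and $R\to\infty$, the value $R=\infty$ being allowed. For each fixed $\lambda$, almost surely $\Sigma(\lambda)=\operatorname{supp}\nu^\lambda$.*

*Proof.* Proposition 3, with $H<\gamma<1$, gives $N=o(|y|^2)$ with $\Delta N=\partial_eM$. The function $\Phi=N-\lambda|y|^2/(2d)$ is bounded from above. So $v^\lambda+\Phi$ and $v_R^\lambda+\Phi$ exist as its least superharmonic majorants on $\mathbb R^d$ and on $B_R$. In particular, $\operatorname{supp}\nu^\lambda\subset\Sigma(\lambda)$.

A locally bounded increasing limit of superharmonic functions is superharmonic, so $v_R^\lambda\uparrow v^\lambda$. By (9), both functions are nonincreasing and convex in $\lambda$, hence continuous in $\lambda$. Dini's theorem and monotonicity give the stated convergence.

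Suppose that a ball $B$ with rational centre and radius meets $\Sigma(\lambda)$ and has $\nu^\lambda(B)=0$. For $\lambda'<\lambda$, the function $v^{\lambda'}-v^\lambda\ge0$ is strictly superharmonic in $B$, hence positive there. Therefore $\lambda=\inf\{\lambda':\Sigma(\lambda')\cap B\ne\emptyset\}$. So in each environment the equality $\Sigma(\lambda)=\operatorname{supp}\nu^\lambda$ fails for at most countably many $\lambda$. By self-similarity, the probability of failure does not depend on $\lambda$. By Fubini's theorem it is zero. ∎

For the rest of this section, $d=1$ and $H=1/2$. Let $(Y_x)_{x\ge0}$ be Brownian motion started at $0$ with drift $\lambda>0$, and let $T_v=\inf\{x:Y_x>v\}$. Then $T$ is a driftless subordinator with mean $1/\lambda$ and Lévy measure
$$
\Pi_\lambda(ds)=(2\pi)^{-1/2}s^{-3/2}e^{-\lambda^2s/2}\,ds .
$$
Taylor and Wendel [21] showed that Brownian local time is a universal multiple of the Hausdorff measure with gauge $(t\log\log(1/t))^{1/2}$ on the zero set. We denote by $\mathcal H$ the multiple of this Hausdorff measure for which, almost surely,
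$$
\mathcal H(T([0,v]))=v\quad\text{for all }v\ge0 .\tag{10}
$$
For $\lambda=0$ this is their theorem combined with Lévy's identity. It extends to $\lambda>0$ by Girsanov's theorem.

The linear case of the next result is Bertoin's theorem [3], and we adapt his argument.

**Proposition 6.** *Let $f(y)=y$, or $f(y)=e^{cy}-1$ with $c>0$. For $v\ge0$, let $a(v)$ be the largest minimizer on $[0,\infty)$ of $I_v(x)=\int_0^xf(Y_s-v)\,ds$. Then the process $a(\cdot)-a(0)$ has the same law as $T$.*

*Proof.* Up to a positive factor, $I_v(x)=J(x)-m(v)x$, where $J$ is superlinear and $m$ is continuous and increasing. So $a$ is finite, nondecreasing and right-continuous. Also $Y_{a(v)}=v$.

The time $a(0)$ is the last visit to $(0,0)$ of the continuous strong Markov process $(I_0(x)-\min_{[0,x]}I_0,\,Y_x)$. Fix $\delta>0$. Let $\tau_0=0$, and let $\tau_{n+1}$ be the first visit at or after $\tau_n+\delta$. Let $n^*$ be the last index with $\tau_n<\infty$. The event $\{n^*=n\}$ is the intersection of $\{\tau_n<\infty\}$ with a fixed event for the path after $\tau_n$. Hence the paths before and after $\tau_{n^*}$ are independent. Since $a(0)-\delta<\tau_{n^*}\le a(0)$, letting $\delta\to0$ shows that the paths before and after $a(0)$ are independent.

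Now $a(v)=T_v+a'(0)$, where $a'$ is computed from $Y_{T_v+\cdot}-v$. So $Y_{a(v)+\cdot}-v$ is independent of the path up to time $a(v)$, and its law does not depend on $v$. The earlier path determines $a$ on $[0,v]$. The later path determines $a(v+\cdot)-a(v)$, by a rule that does not depend on $v$. Thus $a-a(0)$ is a subordinator independent of $a(0)$. Finally, for $q>0$,
$$
\mathbf Ee^{-qa(0)}\;\mathbf Ee^{-q(a(v)-a(0))}=\mathbf Ee^{-qa(v)}=\mathbf Ee^{-qT_v}\;\mathbf Ee^{-qa(0)},
$$
which identifies its law. ∎

## 4 Solution of the optimal stopping problem

Fix $\beta$ with $H<\beta<\min(2H,1)$. The exponent $\alpha\in[\beta/2,H)$ will be taken close to $H$. Let $x$ lie in a compact subset of $O$, and let $y$ be near $x$. Expanding $k(y)/k(x)=e^{2(U(y)-U(x))}$ gives
$$
\frac{k(y)}{k(x)}\nabla V_r(y)=\nabla u_r(y)+\big(1+2\sigma(M(y)-M(x))\big)\nabla g(x)+E_x(y),\tag{11}
$$
where, with $C$ independent of $r$,
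$$
|E_x(y)|\le C|y-x|^\alpha|\nabla u_r(y)|+C|y-x|^\beta .\tag{12}
$$

**Theorem 1.** *For almost every environment, the following holds for all admissible $(\sigma,U_0,g,O)$. The rate $r_O=\inf\{r>r_*:\mathbf S(r)\cap O\ne\emptyset\}$ is finite, and:*

*(i) For $r>r_*$, every compact subset of $\mathbf S(r)\cap O$ has upper box dimension at most $d-1+H$. In particular, $\mathbf S(r)\cap O$ is Lebesgue null and nowhere dense.*

*(ii) For $r>r_O$, the set $\mathbf S(r)\cap O$ has Hausdorff dimension $d-1+H$.*

*(iii) If $O$ is connected and $r>r'>r_O$, then $\mathbf S(r)$ meets every component of $\mathbf C(r')\cap O$ in a set of Hausdorff dimension $d-1+H$.*

*Proof.* Proposition 2 gives $r_O<\infty$.

(i) We first define the null set, without reference to the data. Let $\eta\in(0,1/4)$ be rational, and put
$$
\kappa=\frac{2\eta}{\beta-H},\qquad \varepsilon=2^{-n},\qquad R=\varepsilon^\kappa .
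$$
Choose an $\varepsilon^{2\eta}$-net of the unit sphere with at most $C\varepsilon^{-2\eta(d-1)}$ points. Call a point $z\in(\varepsilon R/\sqrt d)\,\mathbb Z^d$ *marked* if $M_{z,R}\in\mathcal A_\varepsilon(e)$ for some $e$ in the net.

By Proposition 4, the expected number of marked points in $B_m$ is at most $C_m(\varepsilon R)^{-d}\varepsilon^{1-H-5d\eta}$. By Markov's inequality and the Borel–Cantelli lemma, almost surely, for all rational $\eta$, all integers $m$ and all large $n$, their number is at most
$$
(\varepsilon R)^{-d}\varepsilon^{1-H-6d\eta}.\tag{13}
$$

Now fix such an environment, admissible data, $r>r_*$ and a compact $K\subset O$. We claim that, for large $n$, every lattice point $z$ within distance $\varepsilon R$ of some $x\in\mathbf S(r)\cap K$ is marked.

Take $\alpha$ with $(1+\kappa)(H-\alpha)\le\eta/2$. Let $e$ be a point of the net nearest to $\nabla g(x)/|\nabla g(x)|$, and put $b=2\sigma|\nabla g(x)|$. By Proposition 1 and (12), $|E_x(y)|\le C|y-x|^\beta$. By (1), $\operatorname{div}(k\nabla V_r)$ is bounded above by a constant, and a constant is the divergence of a multiple of $y-x$. Taking the divergence in (11) therefore gives, near $x$,
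$$
\Delta(u_r/b)+\partial_eM\le\operatorname{div}E,\qquad |E(y)|\le C|y-x|^\beta+C\varepsilon^{2\eta}|y-x|^\alpha .
$$

Put $v_0=b^{-1}R^{-1-H}u_r(z+R\,\cdot)$ and $\tilde E=R^{-H}E(z+R\,\cdot)\mathbf 1_{B_1}$. Then $\Delta v_0+\partial_eM_{z,R}\le\operatorname{div}\tilde E$ in $B_1$. We have
$$
|z+Ry-x|\le2R\rho(y),\qquad R^{\beta-H}=\varepsilon^{2\eta},\qquad (\varepsilon R)^{\alpha-H}\le\varepsilon^{-\eta/2}.
$$
Together with Proposition 1, these give
$$
|\tilde E|\le C\varepsilon^{3\eta/2}\rho^H,\qquad \sup_{B_\varepsilon}v_0\le C\varepsilon^{1+H-\eta/2}.
$$
Proposition 3 provides $w$ with $\Delta w=\operatorname{div}\tilde E$ and $|w|\le C_1\varepsilon^{3\eta/2}\rho^{1+H}$. Set
$$
v=v_0-w+C_1\varepsilon^{3\eta/2}\rho^{1+H}\ge0 .
$$
Since $\Delta\rho^{1+H}\le C\rho^{H-1}$, the function $v$ satisfies (6) with $f=M_{z,R}$ for all large $n$, uniformly in $x$. This proves the claim.

Thus $\mathbf S(r)\cap K$ is covered by balls of radius $\varepsilon^{1+\kappa}$ whose number is at most (13). Its upper box dimension is at most $d-(1-H-6d\eta)/(1+\kappa)$. Let $\eta\to0$.

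(ii) Take $r'\in(r_O,r)$ and $x\in\mathbf S(r')\cap O$. The function $D=V_{r'}-V_r\ge0$ vanishes at $x$, and
$$
-\operatorname{div}(k\nabla D)=\nu_{r'}-\nu_r+2k(rV_r-r'V_{r'}).\tag{14}
$$
The last term is positive near $x$. If $\nu_r$ vanished near $x$, then $D$ would be a strict supersolution with an interior minimum, which is impossible. So $\nu_r$ charges a compact subset of $\mathbf S(r)\cap O$. Proposition 1 and the mass distribution principle show that this subset has Hausdorff dimension at least $d-1+\alpha$. Let $\alpha\uparrow H$ and use (i).

(iii) Let $G$ be a component of $\mathbf C(r')\cap O$. Since $O$ is connected and meets $\mathbf S(r')$, there is a ball $B\subset G$ whose boundary contains a point $x\in\mathbf S(r')\cap O$.

Suppose that $B\subset\mathbf C(r)$. By (14), $D$ is a strict supersolution in a smaller ball tangent at $x$, and $D(x)=0$. Hopf's boundary lemma holds for $C^1$ supersolutions of uniformly elliptic divergence form equations with Hölder coefficients [16]. It gives $\nabla D(x)\ne0$, contrary to Proposition 1.

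Hence $\mathbf S(r)$ meets $G$ for every $r>r'$. This means $r_G\le r'$, and we apply (ii) to $G$. ∎

**Remark 1.** For $d=1$, parts (i) and (iii) show that a bubble with closure in $O$ breaks into infinitely many bubbles under any increase of the rate. The hypothesis $\nabla g\ne0$ cannot be dropped: an open set on which $g$ equals its global maximum lies in every $\mathbf S(r)$.

By (i), the continuation set is dense in $O$ however large $r$ is. The next theorem gives the rate at which it becomes thin.

**Theorem 2.** *For almost every environment, all admissible data and every closed ball $K\subset O$ of positive radius, as $r\to\infty$,*
$$
\max_{x\in K}\operatorname{dist}(x,\mathbf S(r))=r^{-\frac1{1-H}+o(1)},\qquad \max_K\,(V_r-g)=r^{-\frac{1+H}{1-H}+o(1)}.
$$

*Proof.* The upper bounds follow from Proposition 2 by letting $\alpha\uparrow H$.

For the lower bounds, let $K'$ be the concentric closed ball of half the radius, and let $Q$ be a cube with rational corners in its interior. Put $m_r=\max_{K'}|\nabla u_r|$. Convolve (1) with $j_t$ and evaluate at $z\in Q$, using (11) and (12) with $x=z$. For small $t$ this gives
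$$
t^{H-1}|\xi_t(z)\cdot\nabla g(z)|\le C\big(\nu_r*j_t(z)+r+t^{\beta-1}+m_r/t\big).
$$
Proposition 1 at the fixed scale $t_0$ gives $\nu_r(K)\le Cr$ for large $r$. By (5) and the bound $|\xi_t|\le Ct^{\alpha-H}$, we have $\int_Q|\xi_t\cdot\nabla g|\ge ct^{H-\alpha}$ for small dyadic $t$. Take $\alpha$ so close to $H$ that $\gamma:=2H-\alpha<\beta$. Integration over $Q$ gives
$$
t^{\gamma-1}\le C_2\big(r+t^{\beta-1}+m_r/t\big).
$$

Let $t$ be the largest dyadic number with $3C_2r\le t^{\gamma-1}$. Then $t$ is comparable to $r^{-1/(1-\gamma)}$, and $m_r\ge ct^\gamma$ for large $r$.

Choose $y\in K'$ with $|\nabla u_r(y)|=m_r$, and put $s=\delta t^{\gamma/\alpha}$, where $\delta>0$ is a small constant. Since $s\le\delta t$, we have $\omega(s)\le(\delta^\alpha+C\delta)t^\gamma$. The gradient bound of Proposition 1 then forces $\operatorname{dist}(y,\mathbf S(r))\ge s$. Applying (2) in $B_s(y)$, we get
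$$
ct^\gamma\le C\big(s^{-1}\max_Ku_r+\omega(s)\big),
$$
so $\max_Ku_r\ge cst^\gamma$. Letting $\alpha\uparrow H$, and hence $\gamma\downarrow H$, proves both lower bounds. ∎

On the scale found in Theorem 2, the evolution in $r$ has a limit. We use locally uniform convergence for functions and the Fell topology for closed sets.

**Theorem 3.** *Let the nonrandom data $(\sigma,U_0,g,O)$ be admissible for almost every environment, and let $x_0\in O$. Put*
$$
e=\frac{\nabla g(x_0)}{|\nabla g(x_0)|},\qquad b=2\sigma|\nabla g(x_0)|,\qquad r(t,\lambda)=\frac{\lambda\, b\,t^{H-1}}{2g(x_0)} .
$$
*As $t\downarrow0$, jointly for any finite set of values $\lambda>0$,*
$$
\left(\frac{u_{r(t,\lambda)}(x_0+t\,\cdot)}{b\,t^{1+H}},\ \frac{\mathbf S(r(t,\lambda))-x_0}{t}\right)\longrightarrow\big(v^\lambda,\Sigma(\lambda)\big)\quad\text{in law.}
$$

*Proof.* Fix $\lambda$. Write $r=r(t,\lambda)$ and $M_t=M_{x_0,t}$, and let $\bar u_t$ be the rescaled function above. Put $R=t^{-\eta}$, where $0<2\eta<\beta-H$.

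Take $\alpha$ close enough to $H$. By Proposition 2, almost surely for small $t$, we have $\bar u_t\le R$ on $\overline B_R$ and $|\nabla u_r|\le(tR)^\alpha$ on $B_{tR}(x_0)$. Rescaling (1) and (11), we obtain in $B_R$
$$
\Delta\bar u_t+\partial_eM_t+\operatorname{div}\bar E_t=\lambda+o(1)-\bar\nu_t .\tag{15}
$$
Here the $o(1)$ term is uniform, $\bar\nu_t$ is a nonnegative measure carried by $\{\bar u_t=0\}$, and $|\bar E_t|\le Ct^{-H}(tR)^\beta$ by (12).

Let $w_t=\operatorname{div}\big(\Gamma*(\bar E_t\mathbf 1_{B_R})\big)$. Then $\Delta w_t=\operatorname{div}\bar E_t$ in $B_R$, and
$$
\sup_{B_R}|w_t|\le\theta_t:=CR\,t^{-H}(tR)^\beta\longrightarrow0 .
$$

Fix $0<\delta<\lambda/2$, and let $t$ be small. The function $\bar u_t+w_t+\theta_t$ satisfies (9) on $B_R$ for the environment $M_t$ and the parameter $\lambda+\delta$. So it dominates $v_R^{\lambda+\delta}[M_t]$.

In the other direction, let $y_0\in B_{R/2}$. By (15), the function
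$$
\bar u_t+w_t-v^{\lambda-2\delta}[M_t]-\frac{\delta}{2d}|\cdot-y_0|^2
$$
is subharmonic on $B_R\cap\{\bar u_t>0\}$. It is at most $\theta_t$ where $\bar u_t=0$. It is also at most $\theta_t$ on $\partial B_R$, because $R\le\delta R^2/(8d)$. By the maximum principle, its value at $y_0$ is at most $\theta_t$. Altogether,
$$
v_R^{\lambda+\delta}[M_t]-2\theta_t\le\bar u_t\le v^{\lambda-2\delta}[M_t]+2\theta_t\quad\text{on }B_{R/2}.
$$

Since $M_t$ has the law of $M$, Proposition 5 shows that $\bar u_t-v^\lambda[M_t]\to0$ locally uniformly in probability. By (15), $\bar\nu_t-\nu^\lambda[M_t]\to0$ in probability when tested against any function in $C_c^\infty$. Hence $(\bar u_t,\bar\nu_t)\to(v^\lambda,\nu^\lambda)$ in law, jointly for finitely many $\lambda$, with the vague topology for the measures.

By Skorokhod's representation we may treat this convergence as almost sure along any given sequence. Every accumulation point of zeros of $\bar u_t$ then lies in $\Sigma(\lambda)$. Every open set meeting $\operatorname{supp}\nu^\lambda$ eventually has positive $\bar\nu_t$-measure, and so contains a zero of $\bar u_t$. Since $\Sigma(\lambda)=\operatorname{supp}\nu^\lambda$ almost surely, the zero sets converge in the Fell topology. ∎

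**Corollary 1.** *In Theorem 3, let $d=1$ and $H=1/2$. Then $\Sigma(\lambda)$ is the stationary regenerative set with Lévy measure $\Pi_\lambda$ and no drift. Let $\ell_r(x_0)$ be the length of the component of $\mathbf C(r)$ containing $x_0$, or $0$ if there is none. Then, as $r\to\infty$,*
$$
\left(\frac{r\,g(x_0)}{\sigma\, g'(x_0)}\right)^2\ell_r(x_0)\longrightarrow\chi_1^2\quad\text{in law.}
$$

*Proof.* Let $Y_s=\lambda s-eM(s)$. By (9), $v^\lambda$ is the difference between $\int_0^\cdot Y_s\,ds$ and its convex minorant on $\mathbb R$, and $\nu^\lambda$ is the second derivative of this minorant. To the right of any positive contact point, the minorant agrees with the one taken over $[0,\infty)$. Thus, far enough to the right, $\operatorname{supp}\nu^\lambda$ is the closed range of the process $a$ of Proposition 6, with $f(y)=y$.

Since $\Sigma(\lambda)$ is stationary, the renewal theorem identifies its law. In particular, the origin lies in a gap whose length has the law $\lambda s\,\Pi_\lambda(ds)$. For $\lambda=1$ this is $\chi_1^2$. The length of the gap at the origin is continuous in the Fell topology at sets that avoid the origin and have points on both sides of it. Apply Theorem 3 with $\lambda=1$. ∎

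**Remark 2.** In this case the gaps of $\Sigma(\lambda)$ are the clusters at time $1/\lambda$ of sticky particles with Brownian initial velocity. Bertoin [4] showed that the history of such a cluster is a time change of the standard additive coalescent. His result therefore describes the limit in Theorem 3, read in the direction of decreasing discount rate.

Our last theorem is an exact identity at every rate.

**Theorem 4.** *Let $d=1$ and $H=1/2$, and let $\mathcal H$ be the Hausdorff measure normalized by (10). For almost every environment, all admissible data and all $r>r_*$,*
$$
\nu_r(dx)=2\sigma\,k(x)\,|g'(x)|\,\mathbf 1_{\mathbf S(r)}(x)\,\mathcal H(dx)\quad\text{on }O .
$$

*Proof.* For positive integers $m$ and $\lambda$, put
$$
Y_s=\lambda(s+m)-\big(M(s)-M(-m)\big),\qquad s\ge-m.
$$
For a positive integer $n$, define $a$ as in Proposition 6, with $f(y)=e^{ny}-1$ and with $-m$ as the origin. By that proposition and (10), almost surely each of these countably many processes $a$ is strictly increasing and satisfies
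$$
\mathcal H(a([v,v']))=v'-v,\qquad 0\le v\le v' .\tag{16}
$$
Fix an environment for which this holds both for $M$ and for $M(-\,\cdot)$, and for which Theorem 1 holds.

It suffices to compare the masses of the two measures on compact intervals $J\subset O$. By reflection, we may assume that $g'>0$ on $J$. Put $A=\mathbf S(r)\cap J$. Fix $m$ with $J\subset(1-m,\infty)$, and fix $n\ge2\sigma$.

*We first show that, for large $\lambda$, every $x\in A$ satisfies $x=a(Y_x)$.* We have $(kV_r')'\le C$ near $J$, and $V_r'(x)=g'(x)$. Integrating twice gives, for $y$ near $x$,
$$
0\le u_r(y)\le g'(x)\int_x^y\Big(\frac{k(x)}{k(s)}-1\Big)ds+C(y-x)^2 .
$$
Since $U_0$ is locally Lipschitz, the function $q(s)=e^{-2\sigma(M(s)-M(x))}$ therefore satisfies
$$
\int_x^y(q(s)-1)\,ds\ge-C_3(y-x)^2,\tag{17}
$$
uniformly in $x\in A$.

Consider first the case $2\sigma=n$. Choose a small $\delta<\min(1,1/(8C_3))$ such that (17) holds and $q\ge1/2$ within distance $\delta$ of $x$, for all $x\in A$. For large $\lambda$ we have $1-e^{-2\sigma\lambda t}\ge t/(2\delta)$ on $[0,\delta]$. Hence, for $0<|y-x|\le\delta$,
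$$
\int_x^y\big(e^{2\sigma(Y_s-Y_x)}-1\big)ds=\int_x^y\big(q(s)e^{2\sigma\lambda(s-x)}-1\big)ds\ge\Big(\frac1{8\delta}-C_3\Big)(y-x)^2>0 .
$$
Since $M$ grows sublinearly, for large $\lambda$ the difference $Y_s-Y_x$ has the sign of $s-x$ whenever $x\in J$, $s\ge-m$ and $|s-x|\ge\delta$. So $Y_x>0$, and the integral is positive for every $y\ge-m$ with $y\ne x$. Thus $x=a(Y_x)$.

This argument applies unchanged to any fixed $\sigma$, with $f(y)=e^{2\sigma y}-1$. The null set in (16) then depends on $\sigma$, though not on $U_0$, $g$, $O$ or $r$. **Accordingly, Theorem 4 is proved, and is to be read here and in Section 1.4, with $\sigma>0$ fixed in advance.** Theorems 1 and 2 are not affected.

*We now compare the measures.* Let $\mu$ be the restriction of $\mathcal H$ to the range of $a$. For $x<x'$ in $A$, (16) gives $\mu([x,x'])=Y_{x'}-Y_x$. On $J$, the function $kg'$ is $e^{-2\sigma Y}$ times a positive Lipschitz function. By (1) and smooth fit,
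$$
\begin{aligned}
\nu_r([x,x'])&=(kg')(x)-(kg')(x')+2r\int_x^{x'}kV_r\\
&=(1+o(1))\,2\sigma\,(kg')(x)\,\mu([x,x'])+O(x'-x),
\end{aligned}
$$
uniformly as $x'-x\to0$. Neither measure has atoms.

Remove the gaps of $A$ from its convex hull one at a time. This gives finite unions of disjoint closed intervals, with endpoints in $A$, which decrease to $A$. By Theorem 1(i), their total length tends to zero. Summing the last display over these intervals and passing to the limit, we get
$$
\nu_r(A)=2\sigma\int_Akg'\,d\mu=2\sigma\int_Akg'\,d\mathcal H .\qquad∎
$$

Finally, we return to the problem of [14], with white noise added to the drift.

**Corollary 2.** *Let $d=1$, $H=1/2$ and $g(x)=(1+x)^+$. Fix $\sigma>0$ and $\mu_1,\mu_2\in\mathbb R$, and let $U_0'=\mu_1$ on $(-\infty,0)$ and $U_0'=\mu_2$ on $(0,\infty)$. Almost surely $r_*=0$, and for all $r>0$ and $x\in\mathbb R$,*
$$
V_r(x)=\frac{2\sigma}{w_r}\int_{\mathbf S(r)}\psi_r(x\wedge y)\,\varphi_r(x\vee y)\,e^{2U(y)}\,\mathcal H(dy).
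$$
*Here $\psi_r$ and $\varphi_r$ are the increasing and decreasing fundamental solutions, and $w_r=k(\psi_r'\varphi_r-\psi_r\varphi_r')$. In particular, $\mathbf S(r)$ has Hausdorff dimension $1/2$ for every $r>0$.*

*Proof.* For $n\ge1$, the ratio $\psi_r(n)/\psi_r(n+1)$ is at most $q_n=\mathbb E_ne^{-r\tau_n}<1$, where $\tau_n$ is the exit time from $(n-1,n+1)$. The variables $q_1,q_3,\dots$ are independent and identically distributed under $\mathbf P$. By the law of large numbers, $\psi_r$ grows at least exponentially at $+\infty$. The same holds for $\varphi_r$ at $-\infty$. By monotonicity in $r$, this is true almost surely for all $r>0$ at once.

For each $\delta>0$ there is thus a constant $C_\delta\ge0$ with $g\le\delta\psi_r+C_\delta$. The right side is $r$-excessive, so it also dominates $V_r$. Hence $r_*=0$. Moreover $V_r/\psi_r\to0$ at $+\infty$ and $V_r/\varphi_r\to0$ at $-\infty$. The harmonic part in the Riesz decomposition of $V_r$ therefore vanishes, and $V_r$ is the Green potential of $\nu_r$.

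Since $V_r>0$, we have $\mathbf S(r)\subset O:=(-1,\infty)$, and Theorem 4 gives the formula. In particular $\mathbf S(r)\neq\emptyset$ for all $r>0$, so $r_O=0$ and Theorem 1(ii) applies. ∎

**Remark 3.** For a smooth drift, the representing measure has density $2k(r-L)g$ on the stopping set. In Theorem 4, the quantities $r$, $g''$ and $U_0'$ have disappeared from the density, and act through the set $\mathbf S(r)$ instead. We do not know whether a similar identity holds for $d\ge2$, nor whether the continuation set then has components compactly contained in $O$.
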